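\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Oc}{\mathcal O}
\newcommand{\xb}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

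\begin{document}
\title{Linear Rates for the ADMM/Douglas--Rachford Algorithms from Limiting Jacobians, without Isolated Fixed Points or Polyhedrality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aspelmeier, Charitha and Luke proved that the Douglas--Rachford algorithm and the alternating direction method of multipliers converge linearly near an isolated fixed point when the objective is convex and piecewise linear-quadratic. We treat all convex objectives definable in an o-minimal structure, with arbitrary fixed point sets. We show that linear convergence holds, with a rate that is uniform under small perturbations of the problem, if and only if the Jacobians of the fixed point residual do not lose rank in the limit. The best such rate and the best error bound constant are given by exact formulas in the limiting Jacobians. The rank condition is automatic for piecewise linear-quadratic functions and, when the linear mapping is injective, for their sums with Poisson or logistic data terms. In the piecewise linear-quadratic case we obtain a linear rate from every starting point, even for problems without a solution. This rate is never worse than the known bound in terms of Hoffman constants, and it is the exact contraction factor when the fixed point is unique.
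\end{abstract}

{\small\noindent{\bf Mathematics Subject Classification:} 49J52, 49J53, 47H09, 65K05, 90C25.

\noindent{\bf Keywords:} ADMM, Douglas--Rachford, linear convergence, metric subregularity, constant rank, o-minimal structure, piecewise linear-quadratic, infeasibility}

\section{Introduction}

The alternating direction method of multipliers (ADMM) for minimizing $J(u)+H(Au)$ is the Douglas--Rachford algorithm applied to the dual problem \cite{Gab,LM}. Aspelmeier, Charitha and Luke \cite[Theorem 2.7]{ACL} used this to prove local linear convergence for convex piecewise linear-quadratic $J$ and $H$. They assume that a solution exists, that the Douglas--Rachford operator $T$ has an isolated fixed point relative to an invariant affine subspace, and that the iteration starts near that point. Their rate is $\sqrt{1-c^{-2}}$, where $c$ is an undetermined constant of metric subregularity of $\Id-T$.

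Related work follows two lines. The first is based on error bounds. By Robinson's theorem \cite{Rob}, isolatedness is not needed for the qualitative statement; see \cite{YH,PVZ}. There are extensions to smooth data terms \cite{YZZ}, to strictly complementary conic programs \cite{DLY}, and to degenerate problems for which subregularity is assumed \cite{DILY}. The closest result for piecewise linear-quadratic problems is that of van Treek, Pe\~na, Vera and Zuluaga \cite[Theorems 2 and 4]{vT}. They keep the formula $\sqrt{1-c^{-2}}$ and take for $c$ the largest Hoffman constant of an affine piece of $\Id-T$ relative to its cell. The second line linearizes the iteration and reads the rate off a spectrum. It has been carried out for subspaces \cite{BBNPW} and under nondegeneracy conditions \cite{Bol,LFP}; see \cite{ADLL} for infeasible nondegenerate linear programs. Between the two lies a theorem of Gfrerer and Outrata \cite[Section 6]{GO}, which characterizes \emph{strong} metric subregularity around a point through nonsingular limiting Jacobians. That property forces solutions to be isolated.

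We show that limiting Jacobians determine the rate even when they are singular, have different kernels, and are visited in turn forever. Theorem \ref{t:abstract} gives exact formulas for the subregularity modulus around a point and for the corresponding contraction factor. It applies to every averaged mapping definable in an o-minimal structure, and Theorem \ref{t:I} is its form for ADMM. Theorem \ref{t:II} returns to piecewise linear-quadratic functions. It removes all three assumptions of \cite[Theorem 2.7]{ACL} and improves the rates of \cite{ACL} and \cite{vT}. The proofs rest on one observation: if rank is not lost in the limit, then every normal vector to a fiber of $\Id-T$ lies in the range of some limiting Jacobian.

\subsection{Notation and definitions}

Throughout, $U$ and $V$ are Euclidean spaces and $\mathbb B$ is the closed unit ball. We write $N_C$ for the normal cone of a convex set $C$, $f^*$ for the Fenchel conjugate of $f$, and $M^\dagger$ for the Moore--Penrose inverse of $M$. The resolvent of $B$ is $\Jc_B=(\Id+B)^{-1}$ and its reflector is $R_B=2\Jc_B-\Id$. A function is \emph{piecewise linear-quadratic} if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

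A mapping $T:V\to V$, with \emph{residual} $F:=\Id-T$, is \emph{averaged} if for some $\tau>0$
\begin{equation}\label{e:av}
\|Tx-Tx'\|^2+\tau\|F(x)-F(x')\|^2\le\|x-x'\|^2\qquad\forall x,x'\in V.
\end{equation}
It is firmly nonexpansive if $\tau=1$ is admissible. The residual of an averaged mapping is monotone and $2$-Lipschitz. Hence it is maximally monotone, and its fibers $F^{-1}(y)$ are closed and convex.

We fix an o-minimal structure on the real field and call its sets and functions \emph{tame}. Semialgebraic functions are always tame, and the structure can be chosen to contain $\exp$ and $\log$. We use the following facts; for the first three see \cite{vdDM}.
\begin{enumerate}[(F1)]
\item Anything defined from tame objects by a first-order formula is tame. Tame subsets of $\R$ are finite unions of points and intervals.
\item After finitely many points are removed, a tame function of one variable is $C^1$, and constant or strictly monotone, on each remaining interval. A tame mapping on $V$ is $C^1$ on a dense open set.
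\item A tame set-valued mapping with nonempty values has a tame selection. If $\xb$ is in the closure of a tame set $E$, there is a continuous tame curve with $x(0)=\xb$ and $x(t)\in E$ for small $t>0$.
\item If $f:V\to\R$ is tame and Lipschitz and $x(\cdot)$ is absolutely continuous, then for almost every $s$ we have $(f\circ x)'(s)=\ip{\zeta}{x'(s)}$ for all Clarke subgradients $\zeta$ of $f$ at $x(s)$ \cite[Theorem 5.8]{DDKL}.
\end{enumerate}

Let $T$ be tame and averaged. Let $\Omega$ be the set of points near which $F$ is $C^1$ with a Jacobian of constant rank. This set is open and tame, and it is dense by (F2) and lower semicontinuity of the rank. The set of \emph{limiting Jacobians} at $x$ is
\[
\Mc(x):=\{\lim_j\nabla F(x_j)\mid \Omega\ni x_j\to x\}.
\]
The mapping $\Mc$ is tame and bounded, with nonempty values and closed graph. The rows of its elements are Clarke subgradients of the coordinates of $F$. By (F1), (F2) and (F4), every tame curve therefore satisfies
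\begin{equation}\label{e:chain}
(F\circ x)'(s)=Mx'(s)\quad\forall M\in\Mc(x(s)),\quad\text{for all but finitely many }s.
\end{equation}

By \eqref{e:av}, each $M\in\Mc(x)$ satisfies
\begin{equation}\label{e:lin}
\|z-Mz\|^2+\tau\|Mz\|^2\le\|z\|^2\qquad\forall z\in V.
\end{equation}
In particular $M$ is monotone. If $Mz=0$, then $\ip{Mw}{w+tz}\ge0$ for all $w\in V$ and $t\in\R$, so $z\perp\ran M$. Thus $\ran M=(\ker M)^\perp$, and $MM^\dagger=M^\dagger M$ is the orthogonal projector onto $\ran M$. Put
\[
\gamma(M):=\|(\Id-M)MM^\dagger\|.
\]
This is the norm of $\Id-M$ on the orthogonal complement of its fixed space. For $M\neq0$ the minimum of $\|Mz\|$ over unit vectors $z\in\ran M$ is $\|M^\dagger\|^{-1}$, so
\begin{equation}\label{e:gamma}
1-\|M^\dagger\|^{-1}\le\gamma(M)\le\big(1-\tau\|M^\dagger\|^{-2}\big)^{1/2}.
\end{equation}

\begin{defn}[rank stability]
The mapping $T$ is \emph{rank stable} at $\xb$ if $\Omega\ni x_j\to\xb$ and $\nabla F(x_j)\to M$ imply $\rank\nabla F(x_j)=\rank M$ for all large $j$. We set
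\[
c(\xb):=\limsup_{\Omega\ni x\to\xb}\|\nabla F(x)^\dagger\|,\qquad
q(\xb):=\limsup_{\Omega\ni x\to\xb}\gamma(\nabla F(x)).
\]
\end{defn}

Upper limits are taken over unpunctured neighborhoods, so $c$ and $q$ are upper semicontinuous. Rank stability allows the elements of $\Mc(\xb)$ to have different ranks.

For matrices $M_j\to M$, it is standard that the following are equivalent: the ranks eventually equal $\rank M$; the sequence $(M_j^\dagger)$ is bounded; $M_j^\dagger\to M^\dagger$. Together with \eqref{e:gamma} this gives
\begin{equation}\label{e:equiv}
T\text{ is rank stable at }\xb\iff c(\xb)<\infty\iff q(\xb)<1,
\end{equation}
and in that case
\begin{equation}\label{e:max}
c(\xb)=\max_{M\in\Mc(\xb)}\|M^\dagger\|,\qquad q(\xb)=\max_{M\in\Mc(\xb)}\gamma(M).
\end{equation}
By upper semicontinuity of $c$, rank stability at $\xb$ extends to a neighborhood of $\xb$ and has the following consequence:
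\begin{equation}\label{e:compact}
\begin{gathered}
\text{if $p_j\to\xb$ and $M_j\in\Mc(p_j)$, then along a subsequence}\\
M_j\to M\in\Mc(\xb)\quad\text{and}\quad M_j^\dagger\to M^\dagger.
\end{gathered}
\end{equation}

\begin{defn}[local modulus and local rate]
For $x\in V$ let $S_x:=F^{-1}(F(x))$, the fixed point set of $T(\cdot)+F(x)$. Let $c_*(x)$ and $q_*(x)$ be the infima of the constants $c'\ge0$ and $q'\ge0$ for which, respectively,
\[
\dist(x',S_x)\le c'\|F(x')-F(x)\|,\qquad \dist(Tx'+F(x),S_x)\le q'\dist(x',S_x)
\]
hold for all $x'$ near $x$.
\end{defn}

At a fixed point $x$ of $T$, the number $c_*(x)$ is the modulus of metric subregularity of $\Id-T$, and we call $q_*(x)$ the \emph{local rate} of $T$ at $x$. Always $q_*(x)\le1$.

\subsection{Preparatory abstract results}

In this subsection $T$ is tame and averaged.

\begin{lem}[normals to a fiber]\label{l:normal}
Let $T$ be rank stable at $p$, and let $\xi\in N_{S_p}(p)$. Then $\xi\in\ran M$ for some $M\in\Mc(p)$.
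\end{lem}
\begin{proof}
We follow the path of Tikhonov regularization. For $\epsilon>0$ the mapping $F+\epsilon\Id$ is a bijection, so the equation
\begin{equation}\label{e:tik}
F(x(\epsilon))-F(p)=\epsilon\,(p+\xi-x(\epsilon))
\end{equation}
defines a tame curve. Monotonicity of $F$ gives $\|x(\epsilon)-p\|^2\le\ip{\xi}{x(\epsilon)-p}$. Hence the curve is bounded, and by \eqref{e:tik} its cluster points as $\epsilon\downarrow0$ lie in $S_p$. Since $\ip{\xi}{\cdot-p}\le0$ on $S_p$, the same inequality shows that $x(\epsilon)\to p$.

Differentiating \eqref{e:tik} by means of \eqref{e:chain}, we get for all small $\epsilon$
\[
Mx'(\epsilon)=p+\xi-x(\epsilon)-\epsilon x'(\epsilon)\qquad\forall M\in\Mc(x(\epsilon)).
\]
The coordinates of $x(\cdot)$ are bounded and monotone near $0$, so $\|x'\|$ is integrable near $0$. Hence $\epsilon_jx'(\epsilon_j)\to0$ for some sequence $\epsilon_j\downarrow0$. Choose $M_j\in\Mc(x(\epsilon_j))$. Then $\xi_j:=M_jx'(\epsilon_j)\to\xi$ and $M_jM_j^\dagger\xi_j=\xi_j$. By \eqref{e:compact}, $MM^\dagger\xi=\xi$ for some $M\in\Mc(p)$.
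\end{proof}

The next lemma bounds the velocity of a moving fiber. The point of view is that of Moreau's sweeping process, which was studied for tame sets in \cite{DD}.

\begin{lem}[motion of fibers]\label{l:motion}
Let $t>0$, and let $y:[0,t]\to V$ be continuous and tame, with $y(0)=0$ and $y(s)/s\to e$ as $s\downarrow0$. Put $\Phi(s):=F^{-1}(y(s))$ and let $x\in\Phi(t)$. Let $K$ be a nonempty, tame, compact convex set. Let $\Oc$ be an open set that contains $x-[0,t]K$ and on which $T$ is rank stable. Assume that
\begin{enumerate}[(a)]
\item for all $s\in(0,t]$ and $p\in\Phi(s)$, we have $\dist(p,\Phi(\sigma))\to0$ as $\sigma\uparrow s$;
\item for all but finitely many $s$, we have $M^\dagger y'(s)\in K$ whenever $p\in\Phi(s)\cap\Oc$, $M\in\Mc(p)$ and $y'(s)\in\ran M$.
\end{enumerate}
Then there is $a\in\Fix T$ with $x-a\in tK$ and $\ip{e}{a-p}\ge0$ for all $p\in\Fix T$.
\end{lem}
\begin{proof}
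Consider the tame function
\[
\psi(s):=\inf\{\|x-(t-s)z-p\|\mid z\in K,\ p\in\Phi(s)\}\in[0,\infty].
\]
The infimum is attained when it is finite. The zero set $Z$ of $\psi$ contains $t$, and it is closed because $K$ is compact and $F$ and $y$ are continuous. Let $s_*$ be the least number with $[s_*,t]\subset Z$. We claim that $s_*=0$.

Suppose that $s_*>0$. By (a), $\psi(s)\to0$ as $s\uparrow s_*$. By (F1) and minimality of $s_*$, we have $0<\psi<\infty$ on some interval $I=(s_1,s_*)$. Choose tame minimizers $z(s)$ and $p(s)$ on $I$. After increasing $s_1$ we may assume that, throughout $I$, the curves $y,z,p$ are $C^1$, $p(s)\in\Oc$, and both (b) and \eqref{e:chain} for $p(\cdot)$ hold without exception.

Put $\xi(s):=x-(t-s)z(s)-p(s)$. Optimality of $p(s)$ and $z(s)$ gives
\[
\xi(s)\in N_{\Phi(s)}(p(s)),\qquad \ip{\xi(s)}{z(s)}=\max_{z\in K}\ip{\xi(s)}{z}.
\]
In particular $\sigma\mapsto\ip{\xi(s)}{z(\sigma)}$ is maximal at $\sigma=s$, so $\ip{\xi}{z'}=0$. By Lemma \ref{l:normal}, $\xi(s)\in\ran M$ for some $M\in\Mc(p(s))$. For this $M$ we have $Mp'=y'$, and therefore, by (b),
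\[
\ip{\xi}{p'}=\ip{\xi}{M^\dagger Mp'}=\ip{\xi}{M^\dagger y'}\le\ip{\xi}{z}.
\]
Hence $\psi\psi'=\ip{\xi}{\xi'}=\ip{\xi}{z}-\ip{\xi}{p'}\ge0$ on $I$. A positive nondecreasing function on $I$ cannot tend to $0$ at $s_*$. This proves the claim.

Now take $s_j\downarrow0$ and $z_j\in K$ with $x_j:=x-(t-s_j)z_j\in\Phi(s_j)$. We may assume that $z_j\to z\in K$. Then $a:=x-tz$ satisfies $F(a)=0$. For $p\in\Fix T$, monotonicity gives $\ip{y(s_j)/s_j}{x_j-p}\ge0$, and we pass to the limit.
\end{proof}

We use the lemma together with an elementary estimate. Let $S=\Fix T$ and $a\in S$. For $x\in V$ let $p$ be its projection onto $S$, and put $d=\|x-p\|$ and $w=x-a$. Then $d\le\|w\|$, and expanding $\|x-F(x)-p\|^2$ gives
\begin{equation}\label{e:basic}
\dist(Tx,S)^2\le d^2-\|w\|^2+\|w-F(x)\|^2-2\ip{F(x)}{a-p}.
\end{equation}

\begin{thm}[rates from limiting Jacobians]\label{t:abstract}
Let $T$ be tame and averaged. For every $\xb\in V$,
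\[
c_*(\xb)\le c(\xb)=\limsup_{x\to\xb}c_*(x),\qquad q_*(\xb)\le q(\xb)=\limsup_{x\to\xb}q_*(x).
\]
\end{thm}
\begin{proof}
\emph{The inequalities.} Adding the constant $F(\xb)$ to $T$, we may assume that $\xb\in S:=\Fix T$. Write $c=c(\xb)$ and $q=q(\xb)$. By \eqref{e:equiv} there is nothing to prove unless $c<\infty$ and $q<1$. Fix $c'>c$ and $q'>q$, and suppose that $\xb$ is in the closure of the tame set
\[
E:=\{x\mid \dist(x,S)>c'\|F(x)\|\ \text{ or }\ \dist(Tx,S)>q'\dist(x,S)\}.
\]
Choose a curve $x(t)$ as in (F3) and put $y(t):=F(x(t))$. Since $E\cap S=\emptyset$, the function $\|y(t)\|$ is strictly increasing near $0$, and we reparametrize so that $\|y(t)\|=t$. By (F2), $y(t)/t$ tends to a unit vector $e$. Each coordinate of $y'(t)$ has a limit in $[-\infty,\infty]$, so $y'(t)\to e$ by the mean value theorem.

We check condition (a) of Lemma \ref{l:motion} for small $t$. This is an instance of the generic continuity of tame set-valued mappings \cite{DP}. Each $\Phi(s)$ is nonempty, and for fixed $p$ the function $s\mapsto\dist(p,\Phi(s))$ has finitely many discontinuities. Let $p$ range over a countable dense set. Since distance functions are $1$-Lipschitz in $p$, there is a countable set of $s$ outside which these functions are continuous for every $p\in V$. The set of $s$ at which (a) fails is thus countable and tame, hence finite. It misses $(0,t]$ for small $t$.

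For condition (b), let
\[
K_0:=\{z\mid \|z\|\le c,\ \|z-e\|\le q\|z\|\}.
\]
As $q<1$, this is an intersection of two closed balls. Suppose that $s_j\downarrow0$, $p_j\to\xb$, $M_j\in\Mc(p_j)$ and $y'(s_j)\in\ran M_j$. By \eqref{e:compact}, a subsequence of $M_j^\dagger y'(s_j)$ converges to $z=M^\dagger e$, where $M\in\Mc(\xb)$ and $Mz=e$. Since $z\in\ran M$, formula \eqref{e:max} gives $z\in K_0$. Such sequences exist by \eqref{e:chain}, with $p_j=x(s_j)$, so $K_0\ne\emptyset$. It also follows that for each $\epsilon>0$, condition (b) holds with $K=K_0+\epsilon\mathbb B$, a sufficiently small neighborhood $\Oc$ of $\xb$, and all small $t$. For small $t$ we also have $x(t)-[0,t]K\subset\Oc$.

Apply Lemma \ref{l:motion} to $x(t)$. Since $\epsilon$ is arbitrary, we obtain $a(t)\in S$ such that $\ip{e}{a(t)-p}\ge0$ for all $p\in S$, and such that $w:=x(t)-a(t)$ is within $o(t)$ of $tK_0$. As $y(t)=te+o(t)$,
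\[
d:=\dist(x(t),S)\le\|w\|\le ct+o(t),\qquad \|w-y(t)\|\le q\|w\|+o(t).
\]
The projection $p$ of $x(t)$ onto $S$ satisfies $\|a(t)-p\|\le2\|w\|=O(t)$, so $\ip{y(t)}{a(t)-p}\ge-o(t^2)$. Now \eqref{e:basic} yields
\[
\dist(Tx(t),S)^2\le d^2-(1-q^2)\|w\|^2+o(t^2)\le q^2d^2+o(t^2).
\]
Since $t=\|F(x(t))\|\le2d$, these estimates show that $x(t)\notin E$ for small $t$. This contradiction proves that $c_*(\xb)\le c$ and $q_*(\xb)\le q$.

\emph{The equalities.} We have shown that $c_*\le c$ and $q_*\le q$ everywhere, and $c$ and $q$ are upper semicontinuous. It remains to show that $c_*(x)=\|M^\dagger\|$ and $q_*(x)=\gamma(M)$ when $x\in\Omega$ and $M=\nabla F(x)$. By the constant rank theorem, $S_x$ is a manifold near $x$ with tangent space $\ker M$ at $x$. Being convex, it coincides with $x+\ker M$ near $x$. Write a nearby point as $x'=p+z$ with $p\in S_x$ and $z\in\ran M$. Since $F$ is $C^1$ near $x$, as $x'\to x$ we have
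\[
F(x')-F(x)=Mz+o(\|z\|),\qquad Tx'+F(x)=p+(\Id-M)z+o(\|z\|).
\]
Both $z$ and $(\Id-M)z$ are orthogonal to $\ker M$, and the two formulas follow.
\end{proof}

The quantity $\limsup_{x\to\xb}c_*(x)$ is the modulus of subregularity around a point introduced in \cite[Definition 2.8]{GO}. When all limiting Jacobians are invertible, the formula for it is covered by \cite[Section 6]{GO}.

\begin{remark}[tameness cannot be dropped]
On $V=\R$, let $F(x)$ be the measure of $(-\infty,x]\cap\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$. Then $T=\Id-F$ is firmly nonexpansive and $F'\in\{0,1\}$ on $\Omega$, so $q(0)=0$. But $0<F(x)=O(x^2)$ as $x\downarrow0$, so $q_*(0)=1$.
\end{remark}

For piecewise affine mappings the argument gives smaller constants and an explicit neighborhood. Suppose that $V$ is the union of finitely many polyhedra $C_i$ with nonempty interior, called \emph{cells}, and that $F$ is affine on $C_i$ with linear part $M_i$. Then $T$ is semialgebraic and rank stable, and $\Mc(x)=\{M_i\mid x\in C_i\}$. Suppose that $S:=\Fix T\ne\emptyset$, and put
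\[
I_0:=\{i\mid C_i\cap S\neq\emptyset\},\qquad \delta:=\min_{i\notin I_0}\dist(0,F(C_i))\in(0,\infty].
\]
Here $\delta>0$ because each $F(C_i)$ is a polyhedron, hence closed. For $i\in I_0$ we have $F(C_i)\subset\ran M_i$. Define
\begin{equation}\label{e:c0q0}
c_0:=\sup\frac{\|M_i^\dagger F(x)\|}{\|F(x)\|},\qquad
q_0:=\sup\frac{\|M_i^\dagger F(x)-F(x)\|}{\|M_i^\dagger F(x)\|},
\end{equation}
where the suprema are over $i\in I_0$ and $x\in C_i\setminus S$, and $\sup\emptyset=0$. Then
\[
c_0\le\max_{i\in I_0}\|M_i^\dagger\|,\qquad q_0\le\max_{i\in I_0}\gamma(M_i)<1.
\]

\begin{thm}[piecewise affine mappings]\label{t:pa}
Let $T$ be averaged and piecewise affine, with $S=\Fix T\ne\emptyset$. Whenever $\|F(x)\|<\delta$,
\[
\dist(x,S)\le c_0\|F(x)\|,\qquad \dist(Tx,S)\le q_0\dist(x,S).
\]
\end{thm}
\begin{proof}
We may assume that $e:=F(x)\neq0$. We apply Lemma \ref{l:motion} with $t=1$, $y(s)=se$, $\Oc=V$ and
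\[
K=\{z\mid\|z\|\le c_0\|e\|,\ \|z-e\|\le q_0\|z\|\}.
\]
Let $s\in(0,1]$ and $p\in\Phi(s)\cap C_i$. Since $\|F(p)\|<\delta$, there is $a_i\in C_i\cap S$. For $0\le\sigma\le s$ the point $a_i+(\sigma/s)(p-a_i)$ lies in $\Phi(\sigma)$, which gives (a). Also $M_i^\dagger e=s^{-1}M_i^\dagger F(p)\in K$ by \eqref{e:c0q0}. This gives (b) and, for $p=x$, shows that $K\ne\emptyset$.

The lemma yields $a\in S$ with $w=x-a\in K$ and $\ip{e}{a-p}\ge0$ for all $p\in S$. Thus $d=\dist(x,S)\le\|w\|\le c_0\|e\|$, and \eqref{e:basic} gives
\[
\dist(Tx,S)^2\le d^2-(1-q_0^2)\|w\|^2\le q_0^2d^2.\qedhere
\]
\end{proof}

\begin{remark}[comparison with earlier constants]\label{r:compare}
Let $T\ne\Id$. For the same cells, \cite[Theorems 2 and 4]{vT} gives the error bound constant
\[
\mathcal H=\max_{i\in I_0}\ \sup_{x\in C_i\setminus S}\frac{\dist(x,C_i\cap S)}{\|F(x)\|}
\]
and the rate $(1-\tau\mathcal H^{-2})^{1/2}$. For $x\in C_i$ and $a\in C_i\cap S$, the vector $z=M_i^\dagger F(x)$ is the projection of $x-a$ onto $\ran M_i$. Together with \eqref{e:lin} this shows that
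\[
c_0\le\mathcal H,\qquad q_0\le(1-\tau c_0^{-2})^{1/2}\le(1-\tau\mathcal H^{-2})^{1/2}.
\]

If $S=\{\xb\}$, then $c_0=c_*(\xb)$ and $q_0=q_*(\xb)$, so neither constant can be improved. To see this, note that the ratios in \eqref{e:c0q0} do not change when $x$ moves along a segment towards $\xb$. Write $x-\xb=z+n$ with $n\in\ker M_i$. Then $\|z\|\le\|x-\xb\|$ and
\[
\frac{\|Tx-\xb\|^2}{\|x-\xb\|^2}=\frac{\|z-F(x)\|^2+\|n\|^2}{\|z\|^2+\|n\|^2}\ge\frac{\|z-F(x)\|^2}{\|z\|^2}.
\]
Hence $c_0\le c_*(\xb)$ and $q_0\le q_*(\xb)$, and Theorem \ref{t:pa} gives the reverse inequalities. Applied to the restriction of $T$ to an invariant affine subspace, this identifies the best constants in the setting of \cite[Theorem 2.7]{ACL}.
\end{remark}

\section{Linear Convergence of Douglas--Rachford and ADMM}

Let $J:U\to(-\infty,+\infty]$ and $H:V\to(-\infty,+\infty]$ be proper, lower semicontinuous (lsc) and convex, and let $A:U\to V$ be linear. The problem and its optimality system are
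\begin{equation}\tag{$\mathcal P$}\label{e:P}
\underset{u\in U}{\text{minimize}}\ \ J(u)+H(Au),
\end{equation}
\begin{equation}\label{e:KKT}
b\in\partial H(Au),\qquad -A^Tb\in\partial J(u).
\end{equation}

\begin{algorithm}[ADMM]\label{a:ADMM}
Fix $\eta>0$ and $(v^0,b^0)\in V\times V$. For $k=0,1,\dots$ compute
\begin{align*}
u^{k+1}&\in\argmin_u\ \{J(u)+\ip{b^k}{Au}+\tfrac\eta2\|Au-v^k\|^2\},\\
v^{k+1}&=\argmin_v\ \{H(v)-\ip{b^k}{v}+\tfrac\eta2\|Au^{k+1}-v\|^2\},\\
b^{k+1}&=b^k+\eta(Au^{k+1}-v^{k+1}).
\end{align*}
\end{algorithm}

We assume throughout that the algorithm is well defined, meaning that the first minimum is attained for all $b^k,v^k\in V$. This is automatic if $A$ is injective. Since $b^k\in\partial H(v^k)$ for $k\ge1$, we may discard one step and assume that $b^0\in\partial H(v^0)$. The Douglas--Rachford operator of the dual problem is
\[
T:=\tfrac12(R_{\eta B}R_{\eta D}+\Id),\qquad B:=\partial\big(J^*\circ(-A^T)\big),\quad D:=\partial H^*.
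\]
For $x\in V$ put
\[
v(x):=\argmin_v\{H(v)+\tfrac\eta2\|v-x/\eta\|^2\},\qquad b(x):=x-\eta v(x).
\]
Let $u(x)$ be any minimizer in the first step of the algorithm with $(v(x),b(x))$ in place of $(v^k,b^k)$. We also need the perturbed problems
\begin{equation}\tag{$\mathcal P_w$}\label{e:Pw}
\underset{u\in U}{\text{minimize}}\ \ \big(J(u)-\ip{w}{Au}\big)+H(Au+w/\eta)\qquad(w\in V).
\end{equation}
The next proposition collects known facts \cite{Gab,LM,BHM,ACL}. A proof is in the Appendix.

\begin{propn}\label{p:dual}
\leavevmode
\begin{enumerate}[(i)]
\item $T$ is firmly nonexpansive, the mappings $b(\cdot)$, $\eta v(\cdot)$ and $\eta Au(\cdot)$ are nonexpansive, and
\begin{equation}\label{e:rel}
\begin{gathered}
F(x)=\eta(v(x)-Au(x)),\\
b(x)\in\partial H(v(x)),\qquad -A^T(b(x)-F(x))\in\partial J(u(x)).
\end{gathered}
\end{equation}
The fixed points of $T$ are the points $b+\eta Au$ with $(u,b)$ solving \eqref{e:KKT}.
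\item The points $x^k:=b^k+\eta v^k$ satisfy $x^{k+1}=Tx^k$, $b^k=b(x^k)$, $v^k=v(x^k)$ and $Au^{k+1}=Au(x^k)$.
\item The Douglas--Rachford operator of \eqref{e:Pw} is $T_w=T(\cdot+w)$.
\item If $J$ and $H$ are tame, so is $T$. If they are piecewise linear-quadratic, then $T$, $b(\cdot)$ and $v(\cdot)$ are piecewise affine.
\end{enumerate}
\end{propn}

\begin{thm}[linear convergence I: tame functions]\label{t:I}
Let $J$ and $H$ be tame, and let \eqref{e:KKT} have a solution. From any starting point, $x^k$ converges to some $\xb\in\Fix T$. The following are equivalent.
\begin{enumerate}[(i)]
\item $T$ is rank stable at $\xb$.
\item There is $q'<1$ such that, for all $(x,w)$ near $(\xb,0)$ with $x\in\Fix T_w$, the local rate of $T_w$ at $x$ is at most $q'$.
\end{enumerate}
When they hold, the infimum of the constants $q'$ in (ii) equals
\[
q(\xb)=\max_{M\in\Mc(\xb)}\|(\Id-M)MM^\dagger\|.
\]
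Moreover, let $q'>q(\xb)$ and $c'>\max_{M\in\Mc(\xb)}\|M^\dagger\|$, and put $d_k:=\dist(x^k,\Fix T)$. Then for all large $k$,
\[
d_{k+1}\le q'd_k,\qquad d_k\le c'\|x^{k+1}-x^k\|.
\]
The pair $(\bar u,\bar b)=(u(\xb),b(\xb))$ solves \eqref{e:KKT}, and for all $k$
\begin{equation}\label{e:iter}
\max\big\{\|x^k-\xb\|,\ \|b^k-\bar b\|,\ \eta\|v^k-A\bar u\|,\ \eta\|A(u^{k+1}-\bar u)\|\big\}\le2d_k.
\end{equation}
\end{thm}
\begin{proof}
The iterates of a firmly nonexpansive mapping with a fixed point converge to a fixed point. By Proposition \ref{p:dual}(iii), $x\in\Fix T_w$ if and only if $F(x')=w$ for $x'=x+w$. The pairs in (ii) are therefore parametrized homeomorphically by $x'\mapsto(Tx',F(x'))$, and the local rate of $T_w$ at $x$ is $q_*(x')$. The equivalence, the formula and the two estimates for $d_k$ now follow from Theorem \ref{t:abstract}, \eqref{e:equiv} and \eqref{e:max}.

If $p$ is the projection of $x^k$ onto $\Fix T$, then $\|x^l-p\|\le d_k$ for $l\ge k$. Hence $\|x^k-\xb\|\le2d_k$. The remaining assertions follow from Proposition \ref{p:dual}(i) and (ii).
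\end{proof}

If $A$ is injective, \eqref{e:iter} gives the same rate for $u^k$ itself. We now verify rank stability for a class of nonpolyhedral problems. Call a proper function \emph{structured} if it has the form $f_0+h\circ L$, where $f_0$ is convex and piecewise linear-quadratic, $L$ is linear, and $h$ is tame, lsc and convex, with an open domain on which it is $C^2$ with positive definite Hessian. Examples of $h$ are the Poisson term $\sum_j(v_j-y_j\log v_j)$ with $y_j>0$ and the logistic term $\sum_j\log(1+e^{v_j})$. Linear convergence for models of this kind was studied through error bounds in \cite{YZZ}. Here we obtain the formula for the rate.

\begin{propn}[structured functions]\label{p:structured}
If $A$ is injective and $J$ and $H$ are structured, then $T$ is rank stable at every point.
\end{propn}
\begin{proof}
Write $J=J_0+h\circ L$, so that $\partial J=\partial J_0+L^T\nabla h(L\,\cdot)$ on $\dom J$. The proximal mapping $\Jc_{\partial J_0}$ is piecewise affine \cite[Proposition 12.30]{RW}. It is the nonexpansive gradient of a convex function, so its linear parts $\Pi_i$ are symmetric with spectrum in $[0,1]$. The graph of $\partial J_0$ is the image of $\zeta\mapsto(\Jc_{\partial J_0}\zeta,\zeta-\Jc_{\partial J_0}\zeta)$. It is thus a finite union of polyhedra $\Gamma_i$, each contained in a translate of
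\[
\{(\dot u,Q_i\dot u+n)\mid \dot u\in E_i,\ n\in E_i^\perp\},\qquad E_i:=\ran\Pi_i,\quad Q_i:=\Pi_i^\dagger-\Pi_i\Pi_i^\dagger\succeq0.
\]

Since $A$ is injective, $u(\cdot)$ is single-valued, Lipschitz and tame. Put $\rho(x):=2b(x)-x$ and $r(x):=b(x)-F(x)=\rho(x)+\eta Au(x)$. By \eqref{e:rel}, the pair
\[
\big(u(x),\,-A^Tr(x)-L^T\nabla h(Lu(x))\big)
\]
lies in the graph of $\partial J_0$. The preimages of the $\Gamma_i$ are finitely many closed sets covering $V$. Hence, on a dense open set, all these mappings are $C^1$ and the pair stays locally in one $\Gamma_i$. There the derivatives in any direction satisfy
\[
\dot u\in E_i,\qquad Q_i(x)\dot u+A^T\dot r\in E_i^\perp,\qquad \dot r=\dot\rho+\eta A\dot u,
\]
where $Q_i(x):=Q_i+L^T\nabla^2h(Lu(x))L$. Let the columns of $Z_i$ be a basis of $E_i$. For every $x\in V$ and every $i$, this linear system has a unique solution, and $\dot r=P_i(x)\dot\rho$ with
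\[
P_i(x):=\Id-\eta AZ_i\big(Z_i^T(Q_i(x)+\eta A^TA)Z_i\big)^{-1}Z_i^TA^T
\]
($P_i(x)=\Id$ if $E_i=\{0\}$). The matrix $P_i(x)$ is symmetric, has spectrum in $[0,1]$, and is continuous in $x$. Its fixed space is $(AE_i)^\perp$. Setting $\dot r=0$ in the system and using $\nabla^2h\succ0$ shows that its kernel is $A(E_i\cap\ker Q_i\cap\ker L)$. Neither subspace depends on $x$.

The same argument applies with $(H,-\Id,v,b,x)$ in place of $(J,A,u,r,\rho)$. It gives finitely many matrices $P_j'(x)$ with the same properties, one of which equals $\nabla b(x)$ at each point of a dense open set. Put $R=2P_i(x)-\Id$, $R'=2P'_j(x)-\Id$ and $M_{ij}(x):=\frac12(\Id-RR')$. Then $\nabla F(x)$ is one of the $M_{ij}(x)$ on a dense open set, and by continuity on all of $\Omega$.

We claim that
\[
\ker M_{ij}(x)=\big(\ker P_i(x)\cap\ker P'_j(x)\big)\oplus\big(\Fix P_i(x)\cap\Fix P'_j(x)\big).
\]
The inclusion $\supset$ is clear. Suppose that $RR'z=z$ and put $w=R'z$. Since $R$ and $R'$ are nonexpansive, $\|w\|=\|z\|$. If a symmetric nonexpansive matrix preserves the norm of a vector, then its square fixes that vector. Hence both $R$ and $R'$ interchange $z$ and $w$. They fix $z+w$ and reverse $z-w$, which proves the claim.

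Each of the finitely many continuous functions $M_{ij}$ therefore has constant rank on $V$. Rank stability follows.
\end{proof}

For piecewise linear-quadratic functions, no hypothesis on solutions is needed.

\begin{thm}[linear convergence II: piecewise linear-quadratic functions]\label{t:II}
Let $J$ and $H$ be piecewise linear-quadratic. Then $\ran F$ has a unique element $g$ of least norm. Put $S:=F^{-1}(g)$, and let $\delta$, $c_0$ and $q_0<1$ be the constants of Theorem \ref{t:pa} for the mapping $T(\cdot)+g$. For an arbitrary starting point put $d_k:=\dist(x^k,S)$ and $N:=\lfloor d_0^2/\delta^2\rfloor$.
\begin{enumerate}[(i)]
\item The inequality $\|x^k-x^{k+1}-g\|<\delta$ fails for at most $N$ indices $k$. Whenever it holds,
\[
d_{k+1}\le q_0d_k,\qquad d_k\le c_0\|x^k-x^{k+1}-g\|.
\]
\item There is $\xb\in V$ such that, for all $k>N$,
\[
\|x^k-x^{k+1}-g\|\le d_k\le q_0^{k-N}d_0,\qquad \|x^k+kg-\xb\|\le2d_k.
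\]
\item Problem \eqref{e:P} has a solution with finite value if and only if $g=0$. In that case $(u(\xb),b(\xb))$ solves \eqref{e:KKT}, and \eqref{e:iter} holds.
\end{enumerate}
\end{thm}
\begin{proof}
The range of $F$ is a finite union of polyhedra, hence closed. The closure of the range of a maximally monotone mapping is convex \cite[Theorem 12.41]{RW}. So $g$ exists and is unique. The mapping $\widetilde T:=T(\cdot)+g$ is firmly nonexpansive and piecewise affine, with $\Fix\widetilde T=S$.

For $p\in S$ we have $\|F(Tp)\|=\|Tp-T^2p\|\le\|p-Tp\|=\|g\|$, so $F(Tp)=g$. Thus $S-g\subset S$, and $T^jp=p-jg$ for all $j\ge0$. These are the invariant half-lines of Kohlberg \cite{Koh}. Consequently
\[
d_{k+1}\le\dist(Tx^k,S-g)=\dist(\widetilde Tx^k,S).
\]
By \eqref{e:av} this gives $d_{k+1}^2\le d_k^2-\|F(x^k)-g\|^2$. Summing over $k$ bounds the number of exceptional indices by $N$, and Theorem \ref{t:pa} gives the rest of (i). Since $d_k$ is nonincreasing, the first chain of inequalities in (ii) follows too.

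Let $p_k$ be the projection of $x^k$ onto $S$. For $j\ge0$,
\[
\|x^{k+j}+jg-p_k\|=\|T^jx^k-T^jp_k\|\le d_k.
\]
So all the points $x^l+lg$ with $l\ge k$ lie in one closed ball of radius $d_k$. They converge to some $\xb$, and $\|x^k+kg-\xb\|\le2d_k$ for every $k$.

Finally, $g=0$ if and only if \eqref{e:KKT} is solvable. For convex piecewise linear-quadratic functions, $\partial(J+H\circ A)=\partial J+A^T\partial H(A\,\cdot)$ on the domain of the sum \cite[Exercise 10.22]{RW}. Hence \eqref{e:KKT} characterizes the solutions of \eqref{e:P}. Estimate \eqref{e:iter} follows from Proposition \ref{p:dual}.
\end{proof}

\begin{eg}[the affine piece need not settle]
Let $U=\R$, $V=\R^2$, $Au=(u,-u)$, $J=0$ and $\eta=1$. Let $H(v)=\frac32v_1^2$ for $v_1\ge0$, and $H(v)=+\infty$ otherwise. Then
\[
Tx=\tfrac12\big(x_1-x_2,\ x_1+x_2-\tfrac12\max\{x_1,0\}\big),\qquad\Fix T=\{0\}.
\]
We have $\det(x,Tx)\ge\frac14\|x\|^2$ and $\ip{x}{Tx}\ge0$. Each step thus turns a nonzero $x$ counterclockwise by an angle between $\arcsin\frac14$ and $\frac\pi2$. Every nonzero orbit enters both half-planes $\{x_1>0\}$ and $\{x_1<0\}$ infinitely often, so no single linearization describes it. The two linear parts of $T$ have norms $3/4$ and $1/\sqrt2$. The inverses of the linear parts of $F$ have norms $2$ and $\sqrt2$. Hence $q_0=3/4$, $c_0=2$ and $\delta=\infty$. Even with the best constant $c=2$, the bound $\sqrt{1-c^{-2}}$ of \cite{ACL,vT} is $\sqrt3/2$.
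\end{eg}

The gain in the predicted number of iterations can be arbitrarily large. For $U=V=\R$, $A=\eta=1$, $J=0$ and $H(v)=\frac\epsilon2v^2$, we have $Tx=x/(1+\epsilon)$. As $\epsilon\downarrow0$, $1-q_0\sim\epsilon$, whereas $1-\sqrt{1-c^{-2}}\sim\epsilon^2/2$ for the best $c$.

\section{Error Bounds and Inconsistent Constraints}

In this section $J$ and $H$ are piecewise linear-quadratic, and we keep the notation of Theorem \ref{t:II}. If $g=0$, that theorem provides a stopping rule: once $\|x^{k+1}-x^k\|<\delta$, every error in \eqref{e:iter} is at most $2c_0\|x^{k+1}-x^k\|$. Because the contraction holds on a full neighborhood of $S$, it also tolerates errors that are not summable, an issue raised in \cite[Section 5]{ACL}.

\begin{cor}[persistent errors]
Let $g=0$, and let $\|z^{k+1}-Tz^k\|\le\epsilon$ for all $k$, where $\epsilon<(1-q_0)\delta$ and $\dist(z^0,S)<\delta$. Then, for $k\ge1$,
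\[
\dist(z^k,S)\le q_0^k\dist(z^0,S)+\frac{\epsilon}{1-q_0}.
\]
\end{cor}
\begin{proof}
If $\dist(z^k,S)<\delta$, then $\|F(z^k)\|<\delta$ by \eqref{e:av}. Theorem \ref{t:pa} then gives $\dist(z^{k+1},S)\le q_0\dist(z^k,S)+\epsilon<\delta$. The result follows by induction.
\end{proof}

When the constraints are inconsistent, the multipliers diverge but the primal variables may still converge. For convergence results of this type see \cite{BM}. The orthogonal splitting of $g$ used below follows \cite{Ban,BM}. Theorem \ref{t:II} adds a linear rate.

\begin{thm}[inconsistent constraints]\label{t:infeasible}
Suppose that the dual problem is feasible, that is, some $\beta_0\in\dom H^*$ has $-A^T\beta_0\in\dom J^*$. Then $g/\eta$ is the element of least norm in $\dom H-A\dom J$. There is a minimizer $\bar u$ of $J(u)+H(Au+g/\eta)$ such that, for all large $k$,
\[
\max\big\{\|A(u^{k+1}-\bar u)\|,\ \|v^k-A\bar u-g/\eta\|\big\}\le\tfrac2\eta\,q_0^{k-N}d_0.
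\]
\end{thm}
\begin{proof}
The piecewise affine mappings $F$, $b(\cdot)$ and $v(\cdot)$ are affine on the half-line $x_t:=\xb-(t_0+t)g$, $t\ge0$, if $t_0$ is large. By Theorem \ref{t:II}(ii), $F(\xb-kg)\to g$, so $F(x_t)=g$ for all $t\ge0$. Write
\[
b(x_t)=\bar b-tg_1,\qquad v(x_t)=\bar v-tg_2,\qquad g=g_1+\eta g_2.
\]
With $\varphi:=J^*\circ(-A^T)$, the relations \eqref{e:rel} give
\[
\bar v-tg_2\in\partial H^*(\bar b-tg_1),\qquad g/\eta-\bar v+tg_2\in\partial\varphi(\bar b-g-tg_1).
\]
Monotonicity gives $\ip{g_1}{g_2}\ge0$ from the first inclusion and $\ip{g_1}{g_2}\le0$ from the second. So $g_1\perp g_2$.

Suppose that a convex function $f$ satisfies $\zeta+t\zeta'\in\partial f(\beta+t\beta')$ for all $t\ge0$, with $\zeta'\perp\beta'$. Two subgradient inequalities give
\[
f(\beta_0)\ge f(\beta+t\beta')+\ip{\zeta+t\zeta'}{\beta_0-\beta-t\beta'}\ge f(\beta)+\ip{\zeta+t\zeta'}{\beta_0-\beta}.
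\]
If $f(\beta_0)<\infty$, it follows that $\ip{\zeta'}{\beta_0-\beta}\le0$. For $f=H^*$ and $f=\varphi$ this reads
\[
\ip{g_2}{\beta_0-\bar b}\ge0\ge\ip{g_2}{\beta_0-\bar b+g}.
\]
Hence $\eta\|g_2\|^2=\ip{g_2}{g}\le0$, and $g_2=0$.

Thus $Au(x_t)=\bar v-g/\eta$ for all $t\ge0$. Each $u(x_t)$ minimizes $J$ over the vectors with this image, so $\bar u:=u(x_t)|_{t=0}$ is an admissible choice of $u(x_t)$ for every $t$. By \eqref{e:rel},
\[
\bar b-tg\in\partial H(\bar v),\qquad -A^T(\bar b-g-tg)\in\partial J(\bar u)\qquad(t\ge0).
\]
Taking $t=1$ in the first inclusion and $t=0$ in the second shows that $\bar u$ minimizes $J(u)+H(Au+g/\eta)$. Letting $t\to\infty$ gives $-g\in N_{\dom H}(\bar v)$ and $A^Tg\in N_{\dom J}(\bar u)$. Therefore
\[
\ip{g}{v-Au}\ge\ip{g}{\bar v-A\bar u}=\|g\|^2/\eta\qquad\forall v\in\dom H,\ u\in\dom J,
\]
which proves the least norm property. The error estimate follows from $\|x^k-(\xb-kg)\|\le2d_k$ and Proposition \ref{p:dual}(i) and (ii).
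\end{proof}

\section{Application: a priori rates for multiscale image reconstruction}

The error estimates reported in \cite[Section 4]{ACL} use rates observed during the computation. We give a rate that is known before the data are collected. Let
\[
J(u)=\tfrac12\ip{u}{Qu}+\ip{\ell}{u},\quad Q\succ0,\qquad H(v)=\sum_{j=1}^m h_j(v_j),
\]
where each $h_j$ is proper, lsc, convex and piecewise linear. Let $A\ne0$ have arbitrary rank.

This covers the deconvolution model of \cite{ACL}, which minimizes $\alpha\|u\|^2$ subject to $|\ip{\omega_j}{\Psi u-y}|\le\epsilon$ for all $j$. Here $\Psi$ is the blur, $y$ is the image and the $\omega_j$ are window functions. We take $\omega_j^T\Psi$ as the $j$th row of $A$ and let $h_j$ be the indicator function of an interval. Unlike the splitting in \cite{ACL}, this one imposes the constraints directly, without a penalty. Anisotropic total variation denoising also has the above form.

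Put $G:=AQ^{-1/2}$. Let $\sigma$ be the least nonzero singular value among all row submatrices of $G$, and let $\kappa:=\|G\|/\sigma\ge1$.

\begin{cor}
For $\eta=1/(\sigma\|G\|)$, the constants of Theorem \ref{t:II} satisfy
\[
q_0^2\le1-\frac1{1+\kappa+\kappa^2},\qquad c_0\le5\kappa,
\]
for all $\ell$ and all $h_j$, whether or not the constraints are consistent.
\end{cor}
\begin{proof}
The mapping $b(\cdot)$ acts on each coordinate separately, with slopes $0$ and $1$. The resolvent $\Jc_{\eta B}$ is affine with linear part $(\Id+\eta GG^T)^{-1}$. So each linear part of $F$ has the form
\[
M=P-(\Id+\eta GG^T)^{-1}(2P-\Id)
\]
for a coordinate projector $P$. Let $z\in\ran M$, and put
\[
z_1=Pz,\quad z_2=z-z_1,\quad e=Mz,\quad r=z_1-e,\quad \theta=\sqrt\eta\,\|G^Tr\|.
\]
Then $r+\eta GG^Tr=z_1-z_2$, so $e=z_2+\eta GG^Tr$. Since $z-e=r+z_2$ and $z_1\perp z_2$,
\[
\ip{z-e}{e}=\ip{r}{z_2+\eta GG^Tr}+\ip{z_2}{z_1-r}=\theta^2.
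\]
Hence $\|z\|^2-\|z-e\|^2=\|e\|^2+2\theta^2$.

The kernel of $M$ contains $\ran P\cap\ker G^T$, so $z_1$ is orthogonal to $\ker(G^TP)$. Thus $\sigma\|z_1\|\le\|G^Tz_1\|\le\|G\|\|e\|+\|G^Tr\|$. By the choice of $\eta$,
\begin{equation}\label{e:z12}
\|z_1\|\le\kappa\|e\|+\sqrt\kappa\,\theta,\qquad \|z_2\|\le\|e\|+\sqrt\kappa\,\theta.
\end{equation}
Applying the Cauchy--Schwarz inequality to each bound gives
\[
\|z\|^2\le(1+\kappa+\kappa^2)(\|e\|^2+2\theta^2).
\]
This is the stated bound for $\gamma(M)^2$, and hence for $q_0^2$. Since $\theta^2\le\|z\|\|e\|$, \eqref{e:z12} also gives
\[
\|z\|\le\sqrt2\,\kappa\|e\|+\sqrt{2\kappa\|z\|\|e\|}\le(\sqrt2+1)\kappa\|e\|+\tfrac12\|z\|.
\]
Therefore $\|M^\dagger\|\le5\kappa$.
\end{proof}

Here $\dom J^*=U$, so Theorem \ref{t:infeasible} applies. If the confidence intervals are too narrow to be met simultaneously, the algorithm solves the problem with the smallest shift of these intervals that restores feasibility, with the same bound on the rate.

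\section{Concluding remarks}

Theorems \ref{t:abstract} and \ref{t:pa} use only averagedness and tameness. They therefore apply also to relaxed Douglas--Rachford iterations and to forward--backward splitting with the usual step sizes.

The results have three limitations. First, rank stability characterizes rates that are uniform under perturbation. We do not claim that it is necessary for linear convergence on a single problem, and our theorems do not replace results for conic programs such as \cite{DLY}. Second, the exactness statements concern the one-step contraction of the distance to the fixed point set. A particular orbit can converge faster. Third, the threshold $\delta$, and with it our bound on the length of the initial phase, depends on the data even when the bound on the rate does not.

\section*{Appendix}

\emph{Proof of Proposition \ref{p:dual}.}
(i) Write $u,v,b$ for $u(x),v(x),b(x)$. Optimality of $v$ gives $b\in\partial H(v)$. So $b=\Jc_{\eta D}x$ and $R_{\eta D}x=b-\eta v$. With $r:=b+\eta(Au-v)$, optimality of $u$ gives $-A^Tr\in\partial J(u)$. Hence $J^*\circ(-A^T)$ is proper and $-Au\in B(r)$. Since $r-\eta Au=b-\eta v$, we have $r=\Jc_{\eta B}R_{\eta D}x$. Therefore
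\[
Tx=x+r-b=b+\eta Au,
\]
which proves \eqref{e:rel}. Reflectors of maximally monotone mappings are nonexpansive, so $T$ is firmly nonexpansive. The mappings $b(\cdot)=\Jc_{\eta D}$, $\eta v(\cdot)=\Id-\Jc_{\eta D}$ and $\eta Au(\cdot)=(\Jc_{\eta B}-\Id)R_{\eta D}$ are nonexpansive. If $F(x)=0$, then \eqref{e:rel} reduces to \eqref{e:KKT}. Conversely, if $(u,b)$ solves \eqref{e:KKT} and $x=b+\eta Au$, then $v(x)=Au$, $b(x)=b$, and $u$ is an admissible choice of $u(x)$. So $F(x)=0$.

(ii) The inclusion $b^k\in\partial H(v^k)$ gives $v^k=v(x^k)$ and $b^k=b(x^k)$. Hence $Au^{k+1}=Au(x^k)$, and $x^{k+1}=b^k+\eta Au^{k+1}=Tx^k$.

(iii) For \eqref{e:Pw}, the corresponding mappings are $v_w(x)=v(x+w)-w/\eta$ and $b_w(x)=b(x+w)$. The objective defining $u_w(x)$ differs by a constant from the one defining $u(x+w)$. So $T_wx=b(x+w)+\eta Au(x+w)=T(x+w)$.

(iv) Tameness follows from (F1). Convex piecewise linear-quadratic functions are preserved by conjugation and by composition with linear mappings, and their proximal mappings are piecewise affine \cite[Theorem 11.14, Exercise 10.22, Proposition 12.30]{RW}. Sums and compositions of piecewise affine mappings are piecewise affine. Cells with empty interior can be discarded, since the union of the others is closed and dense. \hfill$\Box$

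\begin{thebibliography}{99}\small
\bibitem{ADLL} D. Applegate, M. D\'iaz, H. Lu and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, arXiv:2102.04592.
\bibitem{ACL} T. Aspelmeier, C. Charitha and D. R. Luke, Local linear convergence of the ADMM/Douglas--Rachford algorithms without strong convexity and application to statistical imaging, \emph{SIAM J. Imaging Sci.} 9 (2016); arXiv:1508.04468. Numbering refers to the arXiv version.
\bibitem{Ban} G. Banjac, On the minimal displacement vector of the Douglas--Rachford operator, arXiv:2009.01201.
\bibitem{BBNPW} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle, \emph{J. Approx. Theory} 185 (2014).
\bibitem{BHM} H. H. Bauschke, W. L. Hare and W. M. Moursi, Generalized solutions for the sum of two maximally monotone operators, \emph{SIAM J. Control Optim.} 52 (2014).
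\bibitem{BM} H. H. Bauschke and W. M. Moursi, On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems, \emph{Math. Oper. Res.} 49 (2024).
\bibitem{Bol} D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, \emph{SIAM J. Optim.} 23 (2013).
\bibitem{DD} A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, \emph{Ann. Inst. Fourier} 67 (2017).
\bibitem{DP} A. Daniilidis and J. C. H. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, \emph{J. London Math. Soc.} 83 (2011).
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, \emph{Found. Comput. Math.} 20 (2020).
\bibitem{DILY} M. D\'iaz, P. Izquierdo Lehmann, H. Lu and J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.
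\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.
\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).
\bibitem{Gab} D. Gabay, Applications of the method of multipliers to variational inequalities, in M. Fortin and R. Glowinski (eds.), \emph{Augmented Lagrangian Methods}, North-Holland, 1983.
\bibitem{GO} H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, \emph{J. Math. Anal. Appl.} 508 (2022); arXiv:2106.00519.
\bibitem{Koh} E. Kohlberg, Invariant half-lines of nonexpansive piecewise-linear transformations, \emph{Math. Oper. Res.} 5 (1980).
\bibitem{LFP} J. Liang, J. Fadili and G. Peyr\'e, Local convergence properties of Douglas--Rachford and ADMM, arXiv:1606.02116.
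\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979).
\bibitem{PVZ} J. Pe\~na, J. C. Vera and L. F. Zuluaga, Linear convergence of the Douglas--Rachford algorithm via a generic error bound condition, arXiv:2111.06071.
\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Stud.} 14 (1981).
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{vT} K. van Treek, J. F. Pe\~na, J. C. Vera and L. F. Zuluaga, Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540.
\bibitem{YH} W. H. Yang and D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, \emph{SIAM J. Numer. Anal.} 54 (2016).
\bibitem{YZZ} X. Yuan, S. Zeng and J. Zhang, Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis, \emph{J. Mach. Learn. Res.} 21 (2020).
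\end{thebibliography}
\end{document}
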